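\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\fl}{\operatorname{fl}}
\newcommand{\fma}{\operatorname{fma}}
\newcommand{\sg}{\operatorname{sg}}
\newcommand{\eqt}{\operatorname{eq}}
\newcommand{\NaN}{\mathrm{NaN}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Rx}{\overline{\mathbb{R}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hh}{\mathbf{h}}

\begin{document}

\title{No Finite Rule Library Captures Scale Placement in Division-Free
Binary32 Arithmetic with Infinite Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Finite Rule Libraries and Scale Placement}
\institute{}

\maketitle

\begin{abstract}
Moving a power-of-two scale across a floating-point sum can change the result
through overflow. Vinayakumar showed how to certify this rewrite offline for
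an MXFP4 dot product and store it in a compiler as a guarded rule. We ask
whether finitely many certified rules can justify every legal scale placement
in larger programs, whose inputs may themselves have overflowed.

For division-free binary32 arithmetic, they cannot. For every even $m\ge6$ we
give a program with $2m+1$ inputs in which hoisting the scale $2$ out of one
two-lane sum preserves every result. If inputs may be infinite, every
derivation of this rewrite uses a rule with at least $m-1$ variables. The
rules may use addition, subtraction, multiplication, square root, fused
multiply-add, all constants, and arbitrary guards checked by non-relational
range propagation.

Both restrictions are necessary. A finite complete library exists if all
inputs are declared finite, and also if division is available. In particular,
with all constants and with NaNs identified, a set of IEEE arithmetic
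operations containing addition and multiplication has a finite equational
axiomatization over binary32 if and only if it contains division. For addition
and multiplication without constants, no finite library is complete even when
the inputs are finite MXFP4 lane products.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Block-scaled formats such as MXFP4 attach one power-of-two scale to a group of
narrow elements. A dot product can multiply each lane by the scale, giving the
\emph{direct} form, or multiply the finished sum once, giving the
\emph{hoisted} form. Vinayakumar~\cite{vinayakumar} derived a condition on the
scales under which the two forms agree in binary32. The condition is certified
offline and stored with a rewrite rule. The compiler checks it by range
propagation or with a runtime branch, and never calls a solver.

That rule covers one block. A kernel goes on to combine block results, some of
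which may be infinite, and this creates further opportunities to move a scale.
One could try to cover them by certifying more rules. Since binary32 has
finitely many values, one might expect the process to end, with every legal
move following from the stored rules. We show that for branch-free,
division-free arithmetic it never ends.

Consider the two lanes $q_1=x\times x$ and $q_2=2^{-64}\times Y$, and the
rewrite
\begin{equation}
  2\times q_1+2\times q_2\quad\rightsquigarrow\quad 2\times(q_1+q_2).
  \label{eq:hoist}
\end{equation}
Take $x=\frac32\cdot2^{63}$, so that $q_1$ is finite but $2\times q_1$
overflows. If $Y=-\infty$, the direct form adds opposite infinities and the
hoisted form does not (Table~\ref{tab:intro}). No other value of $Y$ separates
the forms. The rewrite is therefore legal in any context that already returns
NaN when $Y=-\infty$.

We build a context that does so because of a parity condition. Let $Y$ be the
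product of an even number $m$ of inputs. If $Y=-\infty$, some factor is
positive, and the context has one summand per factor that produces NaN in this
event. We prove that rules with fewer than $m-1$ variables cannot combine
these $m$ facts, however long the derivation is and however large its
intermediate programs are.

\begin{table}[t]
  \centering
  \caption{The two sides of \eqref{eq:hoist} at $x=\frac32\cdot2^{63}$.
  The context $K_m$ is defined in Section~\ref{sec:programs}.}
  \label{tab:intro}
  \setlength{\tabcolsep}{8pt}
  \begin{tabular}{@{}lcc@{}}
    \toprule
    Case & Direct & Hoisted \\
    \midrule
    $Y$ finite or $+\infty$ & $+\infty$ & $+\infty$ \\
    $Y=-\infty$ & NaN & $-\infty$ \\
    $Y=-\infty$, after multiplication by $K_m$ & NaN & NaN \\
    \bottomrule
  \end{tabular}
\end{table}

A \emph{library} is a set of sound rewrite rules, possibly guarded. A
\emph{derivation} applies them in either direction and at any position. A
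library is \emph{complete} if derivations connect all pairs of equivalent
programs. The \emph{width} of a rule is its number of variables.

Our results are as follows.
\begin{itemize}
\item A legal scale hoist in a program of $9m+4$ operations that needs a rule
  of width at least $m-1$, in division-free arithmetic with all constants and
  possibly infinite inputs (Theorem~\ref{thm:main}). Width $2m+1$ suffices.
\item A finite complete guarded library for the same language when all inputs
  are declared finite (Theorem~\ref{thm:finite}).
\item A finite complete unguarded library once division is added
  (Theorem~\ref{thm:division}). This settles finite axiomatizability for every
  set of IEEE arithmetic operations that contains $+$ and $\times$, with all
  constants (Corollary~\ref{cor:dichotomy}).
\item An exact width bound for certain left folds over finite MXFP4 lane
  products, when the language has only $+$ and $\times$ and no constants
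  (Theorem~\ref{thm:fold}).
\end{itemize}

\section{Rule Libraries and Their Completeness Question}
\label{sec:problem}

\subsection{Binary32 arithmetic}

Let $\F$ be the set of binary32 values with all NaNs identified. Operations
round to nearest, ties to even, with gradual underflow~\cite{ieee754}, and
$\fl$ denotes this rounding. Put $\delta=2^{-149}$ and $U=2^{127}$. Every
finite value is a multiple of $\delta$, so a nonzero sum of two values never
rounds to zero. Following~\cite{vinayakumar}, we write $\equiv$ for equality
in $\F$ and $\simeq$ for the coarser relation that identifies $+0$ and $-0$.

\subsection{Sticky operations}

Let $\Rx=\mathbb{R}\cup\{\pm\infty,\NaN\}$. Extend exact addition and
multiplication to $\Rx$ by the IEEE rules for infinities and NaN. A map
$g:\Rx\to\Rx$ is \emph{sticky} if $g(\NaN)=\NaN$ and
$g(\pm\infty)\notin\mathbb{R}$. A \emph{step} is an exact sum, an exact
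product, or a sticky unary map.

An operation on $\F$ is \emph{sticky} if, up to $\simeq$, it is computed by a
fixed expression of steps in which every argument occurs. Sticky operations
respect $\simeq$ and propagate NaN. They include $+$, $-$, $\times$, square
root and $\fma$; for instance $a+b$ is an exact sum followed by $\fl$. They
also include absolute value, flush-to-zero variants, and dot products with a
wider IEEE accumulator. Division is not sticky, because $1\div\infty=0$.

A \emph{language} is a finite set of operations and constants. A
\emph{program} is an expression over a language and a set of inputs. Shared
subexpressions are unfolded, which is harmless because we never restrict the
size of a program in a derivation.

\subsection{Guarded rules}

Each input $x$ has a nonempty declared range $R(x)\subseteq\F$. Range
propagation sets $R(c)=\{c\}$ for a constant and
\[
  R\big(f(t_1,\dots,t_d)\big)=\{f(v_1,\dots,v_d): v_k\in R(t_k)\}.
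\]
This is the most precise bottom-up analysis that keeps one set of values per
node. Every value that $t$ takes on declared inputs lies in $R(t)$.

A \emph{rule} of width $n$ consists of two expressions $\ell$ and $r$, whose
variables together are $z_1,\dots,z_n$, and a guard $\Gamma\subseteq\F^n$. It
is \emph{sound} if $\ell(\mathbf v)\simeq r(\mathbf v)$ for every
$\mathbf v\in\Gamma$. For a substitution $\theta$ of programs for variables,
the rule may exchange the subprograms $\ell\theta$ and $r\theta$ whenever
\[
  R(\theta z_1)\times\dots\times R(\theta z_n)\subseteq\Gamma .
\]
The statically checked rule of~\cite{vinayakumar} has this form. Its guard
restricts the elements to the E2M1 alphabet and the scales to the certified
region.

In a language of sticky operations, every derivation preserves $\simeq$ on
declared inputs. With division we require $\equiv$ in place of $\simeq$. A rule
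is \emph{unguarded} if $\Gamma=\F^n$. When all declared ranges are $\F$, a
finite complete library of unguarded rules is exactly a finite equational
axiomatization.

\subsection{The two programs}
\label{sec:programs}

Let $m\ge4$ be even, and take inputs $x,y_1,\dots,y_m,p_1,\dots,p_m$. With all
operations in binary32, and long sums and products evaluated from the left,
define
\begin{align*}
  Y&=y_1\times\dots\times y_m, &
  K_m&=\textstyle\sum_{j=1}^m(u_j\times u_j+w_j),\\
  u_j&=Y\times y_j+p_j\times p_j, &
  w_j&=Y\times(2^{64}+p_j),\\
  q_1&=x\times x, & q_2&=2^{-64}\times Y.
\end{align*}
The direct and hoisted programs are
\[
  P_m=K_m\times(2\times q_1+2\times q_2),\qquad
  Q_m=K_m\times\big(2\times(q_1+q_2)\big).
\]
With $Y$ and each $u_j$ computed once, $P_m$ has $9m+4$ operations.

\begin{proposition}[Legality]
\label{prop:legal}
$P_m\equiv Q_m$ on all of $\F^{2m+1}$.
\end{proposition}

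\begin{proof}
Suppose $Y=-\infty$. Then no $y_j$ is zero or NaN, and an odd number of them
are negative. Since $m$ is even, some $y_j$ is positive, and
$Y\times y_j=-\infty$. If $p_j\times p_j$ is $+\infty$ or NaN, then $u_j$ is
NaN. Otherwise $|p_j|<2^{64}$, so $u_j=w_j=-\infty$ and $u_j\times u_j+w_j$ is
NaN. In both cases $K_m$ is NaN, and so are both programs.

Suppose $Y\ne-\infty$. We show that the two sides of \eqref{eq:hoist} agree.
This is clear if $q_1$ or $q_2$ is NaN. Otherwise $q_1\ge0$, and $q_2=+\infty$
makes both sides $+\infty$. So assume $q_2$ is finite, which gives
$|q_2|<2^{64}$. If $q_1\ge U$, then $q_1+q_2$ rounds to $q_1$ and both sides
are $+\infty$. If $q_1<U$, doubling each lane is exact. Let $v$ be the exact
sum of the lanes. For $|v|<2^{-126}$ both additions are exact and give a zero
the same sign. For larger $|v|$, rounding to 24 bits commutes with doubling,
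and both sides overflow exactly when the doubled rounded value reaches
$2^{128}$.
\qed
\end{proof}

\section{A Shadow Semantics}
\label{sec:shadow}

We construct a second interpretation of programs that separates $P_m$ from
$Q_m$ but is preserved by narrow rules. Throughout this section, the language
consists of all constants and of sticky operations of arity at most $m-2$,
including $+$ and $\times$. Put $x_0=\frac32\cdot2^{63}$. We assume that
\begin{equation}
  x_0\in R(x),\qquad \pm\infty\in R(y_j),\qquad +0,\pm\infty\in R(p_j).
  \label{eq:ranges}
\end{equation}
Each of these values can be returned by an MXFP4 block dot product. The
declared ranges may include or exclude NaN.

We expand every operation into its steps and call the resulting
subexpressions \emph{terms}. A term is \emph{hot} if it contains some $y_j$. It
is \emph{cold} if it is not hot and contains some $p_j$. Otherwise it is
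\emph{plain}.

\subsection{Tests and probes}

All inputs considered here have $x=x_0$, so a plain term has a single value.
Call $\sigma\in\Z_2^m$ \emph{even} if its coordinates sum to zero. A
\emph{test} sets $y_k=(-1)^{\sigma_k}\infty$ for an even $\sigma$ and belongs
to one of the following families.
\begin{itemize}
\item In $S_0$, every even $\sigma$ occurs and all $p_k$ are $+0$.
\item In $S_j$, for $1\le j\le m$, every even $\sigma$ with $\sigma_j=0$
  occurs, $p_j=+\infty$, and all other $p_k$ are $+0$.
\end{itemize}
A term is \emph{admissible} if it is not NaN on any test. Subterms of an
admissible term are admissible. On every test we have $Y=+\infty$, $u_j=y_j$
and $w_j=+\infty$. Hence $Q_m=+\infty$ there, and $Q_m$ is admissible.

For $1\le i\le m$, the \emph{probe} $\beta_i$ sets $y_i=+\infty$, every other
$y_k$ to $-\infty$, and every $p_k$ to $-\infty$. By \eqref{eq:ranges}, all
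tests and probes are declared inputs.

\subsection{The repair step}

We evaluate a term on all $m$ probes at once, with one modification. The
\emph{shadow} $\lambda(t)\in\Rx^m$ of an input or constant lists its values on
$\beta_1,\dots,\beta_m$. For any other term, we apply its last step
coordinatewise to the shadows of its operands, obtaining a \emph{raw} vector.
If exactly one entry is NaN and all the others are the same infinity $\omega$,
we make the repair
\[
  (\omega,\dots,\omega,\NaN,\omega,\dots,\omega)\ \longmapsto\
  (\omega,\dots,\omega,-\omega,\omega,\dots,\omega).
\]
Any other raw vector is left unchanged. The result is $\lambda(t)$. It depends
only on the step and on the shadows of the operands.

A term is \emph{consistent} if it is admissible and no shadow of a subterm,
including the term itself, contains NaN.

\subsection{Invariance}

Let $W=\Z_2^m/\{0,\one\}$, where $\one$ is the all-ones vector. This space has
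dimension $m-1$ and is spanned by the classes of the unit vectors
$e_1,\dots,e_m$. For $\chi\in W$ and even $\sigma$, the inner product
$\chi\cdot\sigma$ is well defined. By taking orthogonal complements, it is
constant on $S_0$ only if $\chi=0$, and constant on $S_j$ only if
$\chi\in\{0,e_j\}$. The \emph{sign vector} of an element of
$\{\pm\infty\}^m$ has a $1$ at each negative entry.

We need five lemmas.

\begin{description}
\item[L1, characters.] Every admissible hot term $t$ has a unique
  \emph{character} $\chi(t)\in W$ such that, on each $S_j$ with $0\le j\le m$,
  its value is $(-1)^{\chi(t)\cdot\sigma+c_j}\infty$ for a constant $c_j$. Put
  $\chi(t)=0$ for other admissible terms. The character depends only on the
  values on $S_0$. For a term with operands, it lies in the span of their
  characters.
\item[L2, shape of shadows.] The shadow of a consistent plain term repeats
  its value. That of a consistent cold term repeats one infinity. That of a
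  consistent hot term $t$ consists of infinities, and its sign vector
  represents $\chi(t)$.
\item[L3, one coordinate decides.] Let $t$ be admissible with consistent
  operands, none of which has character $e_i$. Then $t$ is consistent if and
  only if entry $i$ of its raw vector is not NaN. In that case this entry is
  $\lambda(t)_i$.
\item[L4, patterns.] Let $\theta$ bind the variables $z_k$ of an expression
  $\ell$ to consistent programs, and let $\ell\theta$ be admissible. Suppose
  $e_i$ is outside the span of the $\chi(\theta z_k)$, and put
  $v_k=\lambda(\theta z_k)_i$. Then $\ell\theta$ is consistent if and only if
  $\ell(\mathbf v)$ is not NaN. In that case
  $\lambda(\ell\theta)_i\simeq\ell(\mathbf v)$.
\item[L5, ranges.] Every entry of the shadow of a consistent program $t$ lies
  in $R(t)$. For a plain program, a zero entry is read with the sign that the
  program computes.
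\end{description}

\begin{proof}[of L1]
A term that is not hot is constant on each $S_j$. Steps never turn an infinite
operand into a finite result. So an admissible hot term is infinite on all
tests, and an admissible cold term containing $p_j$ is infinite on $S_j$.

We argue by induction, starting from $\chi(y_k)=e_k$. In a hot product the
characters add, since a factor that is not hot is a nonzero constant on each
$S_j$. A sum $a+b$ with $a$ hot equals $a$ on all tests and has character
$\chi(a)$. Because this sum is never NaN on a test, we also obtain:
\begin{enumerate}
\item[(a)] if $b$ is hot, then $\chi(a)=\chi(b)$;
\item[(b)] if $b$ is plain and infinite, then $\chi(a)=0$;
\item[(c)] if $b$ is cold and contains $p_j$, then $a$ is constant on $S_j$,
  so $\chi(a)\in\{0,e_j\}$.
\end{enumerate}
Finally consider $g(a)$ with $a$ hot. If $g$ permutes the two infinities, the
character is unchanged. If $g$ sends both to the same infinity, the character
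is $0$. In the remaining case:
\begin{enumerate}
\item[(d)] if $g$ sends an infinity to NaN, then $a$ is the other infinity on
  all tests, so $\chi(a)=\chi(g(a))=0$.
\end{enumerate}
Distinct characters give different values on $S_0$ whatever the constants
$c_0$ are, and a term has character $0$ exactly when it is constant there. This
gives uniqueness and the dependence on $S_0$ alone.
\qed
\end{proof}

\begin{proof}[of L2 and L3]
L2 holds for inputs and constants; in particular, the sign vector of
$\lambda(y_k)$ is $\one+e_k$. Let $t$ be admissible with consistent operands
that satisfy L2. If $t$ is not hot, its raw vector is constant, and it is not
finite when $t$ is cold. Both lemmas follow for $t$.

Now let $t$ be hot. First suppose that $t$ is a sum of a hot term $a$ and a
cold term $b$, and that $\chi(a)\ne0$. By (c), $\chi(a)=e_j$ for some $j$. So
$\lambda(a)$ is some infinity $\omega$ away from $j$ and is $-\omega$ at $j$.
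If $\lambda(b)$ repeats $\omega$, the raw vector has its only NaN at $j$, and
the repair gives $\lambda(t)=\lambda(a)$. If $\lambda(b)$ repeats $-\omega$,
all $m-1$ entries away from $j$ are NaN, and $t$ is inconsistent. This proves
L2. It also proves L3, whose hypothesis gives $i\ne j$.

In every other case, either all raw entries are NaN or none is:
\begin{itemize}
\item In a product, the hot factor has only infinite entries. The other factor
  has only infinite entries or is constant.
\item In a sum of two hot terms, the sign vectors are equal or complementary,
  by (a).
\item Adding a finite plain term changes nothing. In the remaining sums both
  shadows are constant, by (b) or because the hot operand has character $0$.
\item A unary map either sends no infinity to NaN or, by (d), acts on a
  constant shadow.
\end{itemize}
So no repair occurs and L3 holds. When no entry is NaN, sign vectors modulo
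$\one$ obey the same recursion as characters did in the proof of L1. This
gives L2.
\qed
\end{proof}

\begin{proof}[of L4]
By L1, the term at each node of the expanded pattern $\ell$ has its character
in the span of the $\chi(\theta z_k)$. None of these characters is $e_i$, so L3
applies at each node whose operands are consistent. Induct over the pattern.
If $\ell\theta$ is consistent, every node is consistent and entry $i$ of its
shadow is its ordinary value at $\mathbf v$. If $\ell(\mathbf v)$ is not NaN,
then no node is NaN at $\mathbf v$, and L3 makes the nodes consistent from the
leaves upward.
\qed
\end{proof}

\begin{proof}[of L5]
For inputs this is \eqref{eq:ranges}. A plain program takes its value on every
test, and a program with nonzero character takes both infinities on $S_0$.
Otherwise $t=f(t_1,\dots,t_d)$ has a constant infinite shadow, by L2. Since
$d\le m-2<\dim W$, some $e_i$ is outside the span of the $\chi(t_k)$. By L4,
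$\lambda(t)_i=f(\lambda(t_1)_i,\dots,\lambda(t_d)_i)$. This value lies in
$R(t)$ by induction.
\qed
\end{proof}

\begin{theorem}[Width lower bound]
\label{thm:main}
Let $m\ge4$ be even. Let the language consist of all constants and of sticky
operations of arity at most $m-2$, including $+$ and $\times$, and let the
declared ranges satisfy \eqref{eq:ranges}. Then every derivation between $P_m$
and $Q_m$ by sound guarded rules uses a rule of width at least $m-1$.
\end{theorem}

\begin{proof}
We first compute shadows. Those of $Y$ and $q_2$ repeat $-\infty$, and those of
$p_j\times p_j$ and $w_j$ repeat $+\infty$. The shadow of $Y\times y_j$ is
$-\infty$ at $j$ and $+\infty$ elsewhere, so the single NaN in the raw vector
of $u_j$ is repaired. Hence $\lambda(K_m)$ repeats $+\infty$. Since
$q_1=\frac98U$ is finite, $\lambda(Q_m)$ repeats $-\infty$, and $Q_m$ is
consistent. In $P_m$, the shadows of $2\times q_1$ and $2\times q_2$ repeat
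opposite infinities, so $P_m$ is inconsistent.

It remains to show that a sound rule of width $n\le m-2$ preserves
consistency. Let $T$ be consistent, and let $T'$ result from replacing
$\ell\theta$ by $r\theta$. The other direction is symmetric. By soundness, $T'$
is admissible. Each $\theta z_k$ occurs in $T$ or $T'$, so it is admissible
and has a character. Since $n<\dim W$, we can choose $i$ with $e_i$ outside the
span of these characters.

The variables of $\ell$ are bound to consistent programs. Give them the values
$v_k=\lambda(\theta z_k)_i$. By L5 these lie in the propagated ranges, and by
L4, $\ell(\mathbf v)$ is not NaN.

Suppose a variable $z$ occurs only in $r$. If $R(\theta z)$ contained NaN, we
could extend $\mathbf v$ by $z=\NaN$ and by arbitrary values from the remaining
ranges. The guard would hold and $r$ would be NaN while $\ell$ is not,
contradicting soundness. So $\theta z$ is not NaN on any probe, and neither is
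any of its subterms. No repair occurs inside it, and it is consistent.

We may thus define $v_k=\lambda(\theta z_k)_i$ for all $k$. By L5,
$\mathbf v\in\Gamma$, so $r(\mathbf v)\simeq\ell(\mathbf v)$. By L4, $r\theta$
is consistent and its shadow agrees with that of $\ell\theta$ at entry $i$. The
two subprograms agree on $S_0$, so they have the same character. By L2, the
character and one entry determine the whole shadow. Hence
$\lambda(r\theta)=\lambda(\ell\theta)$, every enclosing term keeps its shadow,
and $T'$ is consistent.
\qed
\end{proof}

A finite library has bounded width and a language has bounded arity. So for
every such language and finite library, the legal hoist from $P_m$ to $Q_m$ is
underivable for all large even $m$. For operations of arity at most three, the
theorem applies from $m=6$. The hoist is itself a sound rule of width $2m+1$,
so the bound is asymptotically tight to within a factor of two.

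\section{Sharpness}
\label{sec:sharp}

The lower bound uses infinite inputs and the absence of division. We show that
it fails without either assumption, by compiling programs into Boolean
formulas inside the language. We then show that the first of these results
needs constants.

\subsection{Finite inputs}

We begin with a program that returns $1$ if $x>c$ and zero otherwise, for a
finite constant $c$ and finite $x$. Form $y=x+(-c)$ if $|c|\le1$, and
$y=\frac12\times x+(-c/2)$ otherwise. Neither expression overflows. In the
second case halving is monotone, and is exact at $c$ and its finite neighbors.
So in both cases $y>0$ exactly when $x>c$.

The map $g(y)=\frac38\times(y+\delta)$ is monotone and fixes $0$ and $\delta$.
It strictly decreases the magnitude of every other finite value $y=n\delta$.
Indeed, $n=-3,-2,-1,2,3$ are sent to $-1,0,0,1,2$ times $\delta$. For
$|n|\ge4$ we have $|\fl(y+\delta)|\le(|n|+2)\delta$, and halving errs by at
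most $\delta/2$, so
\[
  |g(y)|\le(|n|+3)\delta/2<|y|.
\]
After $2^{32}$ iterations, positive values have therefore become $\delta$ and
all others zero. Multiplying by $U$ and then by $2^{22}$ completes the
comparison. It contains $x$ only once, so its propagated range is exact and
lies in $B=\{\pm0,1\}$.

\begin{theorem}[Finite inputs]
\label{thm:finite}
Let the language consist of all constants and of sticky operations, including
$+$ and $\times$. There is a finite library of sound guarded rules that is
complete for $\simeq$ whenever all declared ranges contain only finite values.
\end{theorem}

\begin{proof}
Represent Boolean formulas by $a\wedge b=a\times b$ and
$\neg a=1+(-1)\times a$. These keep propagated ranges inside $B$. Fix a map
from $\{0,1\}^{32}$ onto $\F/{\simeq}$ and one canonical code for each value.
Boolean combinations of comparisons give programs $\hh(x)$ for the canonical
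code of a finite $x$.

There is also a decoding program $D(\mathbf b)$. It has one summand for each
bit vector $\mathbf a$. If $\mathbf a$ denotes $v$ and $b$ is the formula for
$\mathbf b=\mathbf a$, this summand is $v\times b$ for finite $v$. It is
$(\pm2)\times(U\times b)$ for $v=\pm\infty$, and the sum of those two
expressions for $v=\NaN$.

The library has the following rules. All bit variables are guarded by $B$.
\begin{enumerate}
\item For each nonempty set $X$ of finite values, the rule
  $z\leftrightarrow D(\mathbf N_X(\hh(z)))$ with guard $z\in X$. The formulas
  $\mathbf N_X$ map every bit vector to the canonical code of a member of $X$,
  and fix those codes.
\item For each operation or constant $f$, the rule
  \[
    f(D(\mathbf b^1),\dots,D(\mathbf b^d))\leftrightarrow
    D(\mathbf G_f(\mathbf b^1,\dots,\mathbf b^d)),
  \]
  where the formulas $\mathbf G_f$ compute the canonical code of the result.
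\item A finite axiomatization of Boolean algebras.
\end{enumerate}
The first two groups rewrite any program, from the leaves upward, into $D$
applied to formulas in the bits $\hh(x)$ of its inputs. We use $X=R(x)$ for
input $x$. Under any truth assignment to these bits, the maps $\mathbf N_X$
select a declared input, and the formulas compute the canonical code of the
result on that input. Equivalent programs therefore give equivalent formulas,
which the third group connects.
\qed
\end{proof}

MXFP4 elements and non-NaN scales are finite. Theorem~\ref{thm:finite} thus
covers programs that receive these as their inputs, even if intermediate values
overflow. Theorem~\ref{thm:main} applies once block results arrive as opaque
binary32 inputs.

\subsection{Division}

Division can detect an infinity. However, the sign of a zero or an infinity
still cannot select between two finite nonzero results. To state this, let the
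\emph{class} of a finite nonzero value be the value itself, and let the two
zeros and the two infinities form one class each. For each of $+$, $-$,
$\times$, $\div$, square root and $\fma$, the class of a non-NaN result is
determined by the classes of the arguments. We therefore use two kinds of bits.

\emph{Value bits} represent false by $+0$ and true by $1$, with the connectives
used above. \emph{Sign bits} represent false by $+0$ and true by $-0$, with
$a\wedge b=a+b$ and $\neg a=(-1)\times a$. For finite $c$, define
\begin{align*}
  \eqt_c(x)&=1\div(1+e\times e),\quad\text{where }
     e=U\times\big(U\times(x+(-c))\big),\\
  \sg(x)&=(+0)\div(x+1\div x),\\
  \iota(b)&=\sg(1+(-2)\times b).
\end{align*}
For $x\ne\NaN$, either $x\simeq c$ and $e$ is zero, or $|e|\ge2^{105}$. So
$\eqt_c(x)$ is the value bit for $x\simeq c$. The denominator in $\sg(x)$ is
nonzero and has the sign of $x$, so $\sg(x)$ is the sign of $x$ as a sign bit.
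The program $\iota$ converts a value bit into a sign bit.

Fix a map from $\{0,1\}^{32}$ onto the classes. Boolean combinations of the
$\eqt_c(x)$ give value bits $\hh(x)=(h_1(x),\dots,h_{32}(x))$ that encode the
class of $x$. For any vector $\hh$ of value bits, let $(F(\hh),G(\hh))$ be
$(v,1)$ for a finite nonzero class $v$, $(-0,1)$ for the zeros, and $(1,-0)$
for the infinities. Then $F$ is computed by
$(-1)\times\big((+0)+\sum_{\mathbf a}(-F(\mathbf a))\times[\hh=\mathbf a]\big)$,
where $[\hh=\mathbf a]$ is a conjunction of 32 literals. The same holds for
$G$. For sign bits $s$ and $n$, put
\begin{align*}
  D_0(\hh,s)&=(F(\hh)+s)\div(G(\hh)+s),\\
  D(\hh,s,n)&=D_0(\hh,s)\times\big(1+1\div(\infty+1\div n)\big).
\end{align*}
The value $D_0(\hh,s)$ lies in the class encoded by $\hh$, and has sign $s$ if
it is zero or infinite. The value $D(\hh,s,n)$ equals $D_0(\hh,s)$ if $n$ is
false and is NaN if $n$ is true.

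Inputs may now be NaN, so we use only \emph{regular} Boolean identities, those
with the same variables on both sides. We rely on the following published
fact~\cite{bonzio}: there are finitely many regular Boolean identities in
$\wedge,\vee,\neg,0,1$, the axioms of involutive bisemilattices, from which all
regular Boolean identities follow.

\begin{theorem}[Division]
\label{thm:division}
Let the language consist of all constants, $+$, $\times$, $\div$, and any of
$-$, square root and $\fma$. There is a finite library of unguarded rules,
sound for $\equiv$, that connects any two programs agreeing under $\equiv$ on
all inputs from $\F$.
\end{theorem}

\begin{proof}
The program $\eqt_1$ maps every non-NaN value to a value bit and fixes value
bits. The program $\sg$ does the same for sign bits. Wrap each $h_j(x)$, each
Boolean constant, and the result of each connective in the appropriate one of
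these programs. In a rule, a bit variable abbreviates $\eqt_1(z)$ or $\sg(z)$.
It then matches every formula of its kind, and it always evaluates to a bit or
to NaN. Disjunction is defined by De Morgan's law. The rules are as follows.
\begin{enumerate}
\item $x\leftrightarrow D(\hh(x),\sg(x),n_x)$. Here $n_x$ is an identically
  false sign formula that mentions all the \emph{atoms} of $x$, namely
  $\iota(h_1(x)),\dots,\iota(h_{32}(x))$ and $\sg(x)$.
\item For each operation or constant $f$,
  \[
    f\big(D(\hh^1,s^1,n^1),\dots,D(\hh^d,s^d,n^d)\big)\leftrightarrow
    D(\mathbf H_f,S_f,N_f).
  \]
  Here $N_f$ and $S_f$ are sign formulas in the $\iota(\hh^k),s^k,n^k$. The
  formula $N_f$ mentions all these arguments and says that the result is NaN.
  For a non-NaN result, $S_f$ gives its sign and the value formulas
  $\mathbf H_f$ encode its class. The latter need only the $\hh^k$, by the
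  property of classes noted above.
\item The rules that move $\iota$ through connectives and Boolean constants.
\item The axioms of involutive bisemilattices, for sign bits.
\item $D(\hh,s,n\vee\mathrm{true})\leftrightarrow\NaN$.
\item $D(\hh,s,n\vee\Delta)\leftrightarrow D(\hh',s',n\vee\Delta)$. Here
  $\Delta$ is a sign formula that mentions all of
  $\iota(\hh),s,\iota(\hh'),s'$ and says that
  $D_0(\hh,s)\not\equiv D_0(\hh',s')$.
\end{enumerate}
Each rule is sound by construction when no variable is NaN. When some variable
is NaN, both sides are NaN.

Rules 1--3 turn a program $P$ into $D(\hh_P,s_P,n_P)$. Here $\hh_P$ consists of
value formulas in the $h_j(x)$, while $s_P$ and $n_P$ are sign formulas in the
atoms. The formula $n_P$ mentions exactly the atoms of the inputs of $P$. Any
truth assignment to the atoms, copied to the $h_j(x)$, determines a value for
each input through $D_0$. By induction on $P$, the resulting truth values of
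$(\hh_P,s_P,n_P)$ decode to the value of $P$ on those inputs.

Suppose $P\equiv Q$. If both are always NaN, then $n_P$ and $n_Q$ are
tautologies, and rules 4 and 5 turn both programs into NaN. Otherwise they
contain the same inputs: starting from a non-NaN result, setting an input of
only one program to NaN would separate them. Instantiate $\Delta$ at
$\hh_P,s_P,\hh_Q,s_Q$ and move $\iota$ inward by rule 3. By the previous
paragraph, $n_P$, $n_P\vee\Delta$ and $n_Q$ are equivalent Boolean formulas.
They mention the same atoms, so rules 3, 4 and 6 give
\begin{align*}
  D(\hh_P,s_P,n_P)&\leftrightarrow^* D(\hh_P,s_P,n_P\vee\Delta)\\
  &\leftrightarrow D(\hh_Q,s_Q,n_P\vee\Delta)
   \leftrightarrow^* D(\hh_Q,s_Q,n_Q).
\end{align*}
This connects $P$ and $Q$.
\qed
\end{proof}

\begin{corollary}[Dichotomy]
\label{cor:dichotomy}
Let $\{+,\times\}\subseteq\Sigma\subseteq
\{+,-,\times,\div,\sqrt{\cdot},\fma\}$. The identities of $\F$ with the
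operations $\Sigma$ and all constants have a finite equational axiomatization
if and only if $\div\in\Sigma$.
\end{corollary}

\begin{proof}
With division, apply Theorem~\ref{thm:division}. Without it, all operations are
sticky, and rules sound for $\equiv$ are sound for $\simeq$. Apply
Proposition~\ref{prop:legal} and Theorem~\ref{thm:main} with all ranges equal
to $\F$. Any additional variables in an equational derivation can first be
replaced by constants.
\qed
\end{proof}

\subsection{Finite inputs without constants}

The two dot-product forms of~\cite{vinayakumar} use only $+$ and $\times$. If
rules must stay within this language, left folds over finite inputs already
need unbounded width. The argument is an instance of the shift-automorphism
method~\cite{bmw}.

Let $L_N$ be the left fold that starts from $a$ and adds $b_0,\dots,b_{m-1}$ in
order, $N$ times over. There are finitely many functions $\F^{m+1}\to\F$, so
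$L_N\equiv L_{N'}$ on all inputs for some $N<N'$. This identity is a rule of
width $m+1$. The values $0$ and $\pm U$ used below are MXFP4 lane products at
the combined scale $2^{127}$.

\begin{theorem}[Folds]
\label{thm:fold}
Let the language be $\{+\}$ or $\{+,\times\}$, without constants. Let $m\ge4$,
and let every declared range contain $+0$ and $\pm U$. For $N\ne N'$, every
derivation between $L_N$ and $L_{N'}$ by sound guarded rules uses a rule of
width at least $m+1$.
\end{theorem}

\begin{proof}
Consider all $c:\Z_m\to\{0,\pm1\}$ with $|c_{j+1}-c_j|\le1$. Put $A_j=c_jU$ and
$B_j=A_{j+1}-A_j$, and use the inputs $a=A_0$ and $b_j=B_j$. As functions of
$c$, the $A_j$ and $B_j$ are distinct, and each takes the values $0$ and $U$.

Any two of them, possibly equal, take the value $U$ simultaneously unless they
are a pair $\{A_j,B_j\}$. For $\{B_j,B_{j+1}\}$, use
$(c_j,c_{j+1},c_{j+2})=(-1,0,1)$ and zeros elsewhere. For all other pairs, a
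$\{0,1\}$-valued $c$ works. The pair $A_j,B_j$ takes the values $U,-U$ when
$(c_j,c_{j+1})=(1,0)$. So every product of two of these functions overflows for
some $c$, and so does every sum except $A_j+B_j=A_{j+1}$.

By induction, a program that is finite for all $c$ is either a single $b_j$ or,
up to swapping operands, a fold $a+b_0+b_1+\cdots$ with cyclic indices. Every
program in a derivation from $L_N$ is therefore such a fold.

Consider an exchange of $\ell\theta$ and $r\theta$ that changes the number of
additions. Both subprograms are folds computing the same $A_j$. Each of $\ell$
and $r$ has exactly one variable occurrence bound to a fold, possibly $a$
alone. Its other occurrences are bound to single inputs $b_k$. The two fold
variables coincide. Otherwise we could set one to $U$ and all other variables
to zero, which lies in the propagated ranges and contradicts soundness.

The numbers of additions in $\ell$ and $r$ thus differ by a nonzero multiple of
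$m$. The longer side adds all $m$ inputs $b_k$. This takes $m$ variables
besides the fold variable.
\qed
\end{proof}

\section{Related Work}

\paragraph{Certified floating-point rewrites.}
The closest work is that of Vinayakumar~\cite{vinayakumar}, from which we take
the hoisting rewrite, the two equivalence relations, and the model of stored
rules with range guards. LifeJacket verifies individual LLVM floating-point
optimizations~\cite{lifejacket}. Abbasi and Darulova assemble 51 verified rules
to test solvers~\cite{abbasi}. Saiki et al.\ use format inference to justify
rewrites, including on an MX dot product~\cite{saiki}. These works establish
the soundness of particular transformations. We know of no earlier result on
whether a finite set of rules can be complete for binary32 arithmetic.

\paragraph{Finite equational bases.}
Lyndon gave the first finite algebra with no finite equational
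basis~\cite{lyndon}. Finding an interpretation that respects all narrow
identities and violates a wide one is the standard strategy for such results,
and Section~\ref{sec:shadow} follows it. Theorem~\ref{thm:fold} applies the
method of Baker, McNulty and Werner~\cite{bmw}. Lower bounds of that kind need
not survive the addition of constants, as Theorem~\ref{thm:finite} illustrates.

The values $\{\pm\infty,\NaN\}$ under $+$ and $\times$ form the flat extension
of the two-element group. Jackson~\cite{jackson} and Jackson, Ren and
Zhao~\cite{jrz} show that many flat semirings have no finite basis, but by
their results this one has a finite basis. Theorem~\ref{thm:main} depends on
the interaction of infinite and finite operands, recorded in case (c) of L1.

\paragraph{Expressiveness and finite libraries.}
A finite algebra of finite signature with a majority term has a finite basis,
by Baker's theorem~\cite{baker}. Adding an equality test with selection
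therefore also restores finite axiomatizability. This argument does not give
Theorem~\ref{thm:division}, since NaN propagation rules out a majority term.
Hwang et al.\ showed that rounded additions and multiplications can express
step functions and very general finite functions~\cite{hwang}. Our comparison
program uses that idea, in a form that range propagation analyzes exactly.

\section{Limitations}

Theorem~\ref{thm:main} concerns derivations that stay within sticky operations
and check guards by non-relational range propagation. It does not constrain
runtime branches, minimum and maximum operations, relational analyses, or a
solver called on the whole program. It is compatible with the guarantees
of~\cite{vinayakumar} for a single block. The programs $P_m$ are constructed
examples, and we make no claim that they occur in deployed kernels. The
libraries of Section~\ref{sec:sharp} are far too large to use, and their
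minimum size remains open. NaN payloads and exception flags are not modeled.
The proofs have not been mechanized.

\section{Conclusion}

For division-free binary32 programs whose inputs may be infinite, every finite
library of range-guarded rules misses a legal hoist of one scale out of one
two-lane sum. With constants available, a finite complete library exists as
soon as the inputs are known to be finite or the rules may divide. In
particular, whether a finite division-free library can be complete depends on
whether the compiler still sees the finite elements and scales of a block, or
only its binary32 result.

\begin{thebibliography}{99}

\bibitem{abbasi}
Abbasi, R., Darulova, E.: Metamorphic testing for floating-point performance
issues in SMT solvers. arXiv:2609.19735 (2026)

\bibitem{baker}
Baker, K.A.: Finite equational bases for finite algebras in a
congruence-distributive equational class. Adv. Math. \textbf{24}, 207--243
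(1977)

\bibitem{bmw}
Baker, K.A., McNulty, G.F., Werner, H.: Shift-automorphism methods for
inherently nonfinitely based varieties of algebras. Czechoslovak Math. J.
\textbf{39}, 53--69 (1989)

\bibitem{bonzio}
Bonzio, S., Gil-F\'erez, J., Paoli, F., Peruzzi, L.: On paraconsistent weak
Kleene logic: axiomatisation and algebraic analysis. Studia Logica
\textbf{105}, 253--297 (2017)

\bibitem{hwang}
Hwang, G., Lee, W., Park, Y., Park, S., Saad, F.: Floating-point neural
networks are provably robust universal approximators. In: CAV (2025)

\bibitem{ieee754}
IEEE: IEEE Standard for Floating-Point Arithmetic. IEEE Std 754-2019 (2019)

\bibitem{jackson}
Jackson, M.: Flat algebras and the translation of universal Horn logic to
equational logic. J. Symbolic Logic \textbf{73}, 90--128 (2008)

\bibitem{jrz}
Jackson, M., Ren, M., Zhao, X.: Nonfinitely based ai-semirings with finitely
based semigroup reducts. arXiv:2112.13918 (2021)

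\bibitem{lyndon}
Lyndon, R.C.: Identities in finite algebras. Proc. Amer. Math. Soc.
\textbf{5}, 8--9 (1954)

\bibitem{lifejacket}
N\"otzli, A., Brown, F.: LifeJacket: verifying precise floating-point
optimizations in LLVM. arXiv:1603.09290 (2016)

\bibitem{saiki}
Saiki, B., Zorn, B., Richey, C., Tatlock, Z.: When double rounding is correct.
arXiv:2610.09005 (2026)

\bibitem{vinayakumar}
Vinayakumar, S.: Deciding scale placement in MXFP4 dot products with integer
arithmetic. arXiv:2610.29445 (2026)

\end{thebibliography}

\end{document}
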